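# Efficient Inference for the Generalized Additive Partially Linear Model under Strong Mixing with No Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized additive partially linear model (GAPLM) combines linear effects and additive nonparametric effects through a link function. Liu, Härdle and Zhang studied its linear coefficients under geometric α-mixing, and empirical likelihood for them under independence. We construct an estimator of the slopes that is root-n normal, with the variance that is efficient for independent data, for every stationary α-mixing process with martingale difference errors. The mixing coefficients may tend to zero arbitrarily slowly. Under the same condition the associated empirical likelihood ratio has a chi-square limit, without blocking. The component functions need only Hölder smoothness above one. If α-mixing is weakened to ergodicity, no rate of convergence can be guaranteed, even for infinitely differentiable components. We also correct the oracle variance stated in the earlier work.

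## 1 Introduction

The GAPLM describes a response $Y$ through predictors $\mathbf T\in\mathbb R^{d_1}$, which act linearly, and predictors $\mathbf X\in[0,1]^{d_2}$, which act additively. For a known function $b$, the observations satisfy
$$Y_i=b'(\theta_i)+e_i,\qquad \theta_i=\beta^\top\mathbf T_i+m(\mathbf X_i),\qquad m(\mathbf x)=\beta_0+\sum_{\alpha=1}^{d_2}m_\alpha(x_\alpha),\tag{1}$$
with $\mathrm E\,m_\alpha(X_\alpha)=0$. The error $e_i$ has mean zero given the current predictors and the past. The predictors may depend on earlier responses. Our main target is the slope vector $\beta$.

For independent data, Wang, Liu, Liang and Carroll [22] proved asymptotic normality of a spline estimator of $\beta$. They required smoothness above two of both $m$ and the additive projection of $\mathbf T$. Semiparametric efficiency is treated in [7]. The closest work to ours is Theorem 4 of Liu, Härdle and Zhang [17]. Its first part states that, under geometric α-mixing and smoothness two, the spline estimator is equivalent to an oracle estimator that knows the $m_\alpha$. Its second part states a Wilks theorem for empirical likelihood under independence. The oracle equivalence is not correct in general, as Example 1 shows.

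Other results for dependent data also quantify the dependence. The sieve theory in [5, 6] uses polynomial or geometric β-mixing rates. Recent debiased machine learning for time series uses short-memory conditions [8] or geometric β-mixing [23], though it covers serially correlated scores, which we do not. The martingale approach of [15] needs no mixing, but the conditional law of $\mathbf T_i$ given $\mathbf X_i$ and the past must be known or estimable.

In this paper we prove efficiency and the Wilks theorem with $\alpha(k)\to0$ as the only mixing assumption. Sample means of the predictors may then converge more slowly than any power of $n$. We also lower the smoothness of $m$ to any $s>1$, and assume none for the projection of $\mathbf T$. A counterexample shows that ergodicity is not enough. The results concern a new estimator of the parametric part. We do not address confidence corridors for the $m_\alpha$, and we do not claim that $s>1$ is necessary.

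The estimator uses sequentially chosen weights that balance a spline basis on every sample path, so its bias is controlled without mixing. Debiasing by balancing appears in [2], and by predictable weights in [10, 14]. Our weights use the hyperbolic cosine potential associated with Spencer's balancing games [20], and our pilot is a version of the online Newton step [11]. The main work is to show that these weights approach the efficient ones when no mixing rate is available.

Section 2 lists the assumptions, and Section 3 treats the oracle. Section 4 defines the estimator and states the results. Section 5 gives two examples. The proofs are in the Appendix.

## 2 Model assumptions

We write $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|$ for the supremum, $\ell_1$ and Euclidean norms. Truncation is denoted by $[x]_u=\max\{-u,\min(x,u)\}$ and acts coordinatewise. Let $\mathcal F_i=\sigma\{(\mathbf T_j,\mathbf X_j),\,j\le i;\ Y_j,\,j<i\}$.

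**(A1)** *For some $s\in(1,2]$, each $m_\alpha'$ exists and is Hölder continuous with exponent $s-1$.*

**(A2)** *A known closed interval $\Theta$, possibly unbounded, contains $\theta_i$ almost surely. On $\Theta$, $b''$ is Lipschitz and $0<c_b\le b''\le C_b$.*

We redefine $b$ outside $\Theta$ by continuing $b''$ as a constant. The model is unchanged, and the bounds in (A2) then hold on $\mathbb R$.

**(A3)** *$\mathrm E(e_i|\mathcal F_i)=0$ and $\mathrm E(e_i^2|\mathcal F_i)\le C_e$.*

**(A4)** *The density of $\mathbf X$ lies between constants $c_f>0$ and $C_f$ on $[0,1]^{d_2}$.*

**(A5)** *The sequence $O_i=(Y_i,\mathbf T_i,\mathbf X_i)$, $i\in\mathbb Z$, is strictly stationary, and*
$$\alpha(k)=\sup_{B\in\sigma(O_i,\,i\le0),\ C\in\sigma(O_i,\,i\ge k)}|\Pr(B\cap C)-\Pr(B)\Pr(C)|\to0 .$$

Put $V_i=b''(\theta_i)$. Let $\mathcal M$ be the $L^2$ closure of the additive functions of $\mathbf X$ with square integrable components, constants included. Let $\Gamma(\mathbf X)$ be the coordinatewise projection of $\mathbf T$ on $\mathcal M$ for the inner product $\mathrm E(Vgh)$. Define
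$$\mathbf U_i=\mathbf T_i-\Gamma(\mathbf X_i),\qquad \Sigma=\mathrm E\,V\mathbf U\mathbf U^\top,\qquad \Omega=\mathrm E\,e^2\mathbf U\mathbf U^\top .$$

**(A6)** *$\mathrm E\|\mathbf T\|^2<\infty$, and $\Sigma$ and $\Omega$ are positive definite.*

No moment above the second is needed. The variance bound in (A3) is conditional on the past, whereas that of [17] is conditional on the current predictors. The two agree for independent data, and both hold for bounded responses. We need the usual variance relation
$$\mathrm{var}(Y|\mathbf T,\mathbf X)=a(\phi)\,b''(\theta)\tag{2}$$
only where it is mentioned. It implies $\Omega=a(\phi)\Sigma$.

## 3 Oracle estimators

An oracle who knows $m_1,\dots,m_{d_2}$ maximizes $\sum_i\{Y_i\theta_i-b(\theta_i)\}$ over the intercept and the slopes. Let $\tilde\beta$ be the resulting slopes. Put $\mathbf c=\mathrm E(V\mathbf T)/\mathrm EV$ and $\Sigma_0=\mathrm E\,V(\mathbf T-\mathbf c)(\mathbf T-\mathbf c)^\top$. The following standard expansion is recorded for comparison.

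**Theorem 1.** *Under (A1)–(A6), even with ergodicity in place of $\alpha(k)\to0$,*
$$\sqrt n(\tilde\beta-\beta)=\Sigma_0^{-1}n^{-1/2}\sum_{i=1}^n(\mathbf T_i-\mathbf c)e_i+o_p(1).$$

By orthogonality,
$$\Sigma_0=\Sigma+\mathrm E\,V\{\Gamma(\mathbf X)-\mathbf c\}\{\Gamma(\mathbf X)-\mathbf c\}^\top.\tag{3}$$
For independent data from an exponential family and a smooth additive $g$, the submodel $(\beta+\mathbf h,\,m-\mathbf h^\top g)$ has information $\mathrm E\,V(\mathbf T-g)(\mathbf T-g)^\top/a(\phi)$. Letting $g$ approach $\Gamma$ gives the known information bound $a(\phi)\Sigma^{-1}$; see [7]. This is the proper benchmark for a feasible estimator.

## 4 Spline-balanced estimators

Let $B_0,\dots,B_{N+1}$ be the linear B-splines with $N$ equally spaced interior knots. They are nonnegative and sum to one. Let $\mathbf B_i$ be the vector with entries $B_J(X_{i\alpha})$, $0\le J\le N+1$, $1\le\alpha\le d_2$. The tuning parameters $N$ and $\tau$ do not depend on the mixing coefficients.

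**(A7)** *For some $\kappa>0$, $\tau=n^\kappa$, $N=O(n^{1/2-2\kappa})$ and $\sqrt n\,N^{-s}\to0$.*

When $s=2$, the choice $N\sim n^{1/4}\log n$ of [17] is allowed, with any $\kappa<1/8$.

*Pilot.* Put $\iota_i=1\{\|\mathbf T_i\|\le\log n\}$ and $\psi_i=\iota_i(\mathbf T_i^\top,\mathbf B_i^\top)^\top$. Starting from $\lambda_0=0$ and $\mathbf H_0=(\log n)^3\mathbf I$, compute
$$\hat\theta_i=\psi_i^\top\lambda_{i-1},\qquad \mathbf H_i=\mathbf H_{i-1}+\psi_i\psi_i^\top,\qquad \lambda_i=\lambda_{i-1}+c_b^{-1}\mathbf H_i^{-1}\psi_i\{Y_i-b'(\hat\theta_i)\}.$$
Let $\hat m$ be the additive spline given by the spline coefficients in $\lambda_n$. Define
$$v_i=\iota_i\,b''(\hat\theta_i),\qquad Y_i^*=\hat\theta_i+\{Y_i-b'(\hat\theta_i)\}/b''(\hat\theta_i).$$

*Weights.* Let $\Phi(\mathbf A)=\sum_{\alpha,J}\{\cosh(A_{\alpha J}/\tau)-1\}$. Given scalar inputs $t_i$, start from $\mathbf A_0=0$ and set
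$$w_i=\mathop{\rm argmin}_{|w|\le\log n}\Big\{\tfrac12v_i(w-t_i)^2+\Phi(\mathbf A_{i-1}+v_iw\mathbf B_i)\Big\},\qquad \mathbf A_i=\mathbf A_{i-1}+v_iw_i\mathbf B_i,\tag{4}$$
with $w_i=0$ when $\iota_i=0$. Each step is a convex problem in one variable. Run (4) separately with $t_i=T_{ik}$ for $k=1,\dots,d_1$, and collect the outputs in the $\mathcal F_i$-measurable vector $\mathbf w_i$.

*Estimating function.* Put
$$\mathbf Z_i(\mathbf a)=v_i\mathbf w_i\{Y_i^*-\mathbf a^\top\mathbf T_i-\hat m(\mathbf X_i)\}.$$
The estimator $\hat\beta$ solves the linear equation $\sum_i\mathbf Z_i(\mathbf a)=0$. The empirical likelihood ratio is
$$\hat R(\mathbf a)=\max\Big\{\prod_{i=1}^n np_i:\ \sum_ip_i\mathbf Z_i(\mathbf a)=0,\ p_i\ge0,\ \sum_ip_i=1\Big\}.$$
Our main result is the following.

**Theorem 2.** *Under (A1)–(A7), as $n\to\infty$:*

*(i)* $\displaystyle \sqrt n(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}\sum_{i=1}^n\mathbf U_ie_i+o_p(1)\ \xrightarrow{\mathcal L}\ N(0,\Sigma^{-1}\Omega\Sigma^{-1})$*. Under (2), the covariance is $a(\phi)\Sigma^{-1}$.*

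*(ii)* $-2\log\hat R(\beta)\xrightarrow{\mathcal L}\chi^2_{d_1}$.

Theorems 1 and 2 give the exact distance to the oracle.

**Corollary 1.** *Under (A1)–(A7) and (2),*
$$\sqrt n(\hat\beta-\tilde\beta)\xrightarrow{\mathcal L}N\{0,\,a(\phi)(\Sigma^{-1}-\Sigma_0^{-1})\}.$$
*In particular, $\sqrt n(\hat\beta-\tilde\beta)\to0$ in probability if and only if $\Gamma$ is constant.*

For the intercept, let $w_{i0}$ be the output of (4) with $t_i=1/b''(\hat\theta_i)$, and put
$$\hat\beta_0=n^{-1}\sum_i(1-v_iw_{i0})(Y_i^*-\hat\beta^\top\mathbf T_i).$$
Let $\Gamma_0$ be the projection of $1/V$ on $\mathcal M$.

**Theorem 3.** *If (A1)–(A7) hold and $n\Pr(\|\mathbf T\|>\log n)\to0$, then*
$$\sqrt n\Big\{\hat\beta_0-n^{-1}\sum_{i=1}^nm(\mathbf X_i)\Big\}=n^{-1/2}\sum_{i=1}^n\big[\Gamma_0(\mathbf X_i)-\{\mathrm E\,\Gamma(\mathbf X)\}^\top\Sigma^{-1}\mathbf U_i\big]e_i+o_p(1).$$

Thus the empirically centered intercept has a root-n normal estimator. That intercept differs from $\beta_0$ by the sample mean of $\sum_\alpha m_\alpha(X_{i\alpha})$, for which (A5) gives no rate.

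The last result shows that mixing cannot be replaced by ergodicity, although by Theorem 1 the oracle does not need it.

**Theorem 4.** *Let $\delta_n>0$ tend to zero. There is a stationary ergodic sequence $(T_i,X_i)$ with the following properties. At each time, $T_i$ is a symmetric sign and $X_i$ is independent of $T_i$ and uniform on $[0,1]$. Let $Y_i=\beta T_i+m(X_i)+e_i$, where the $e_i$ are i.i.d. $N(0,1)$ and independent of the predictors. Then for every sequence of estimators $\check\beta_n$ there are $\beta\in[-1,1]$ and $m\in C^\infty[0,1]$ such that*
$$\liminf_{n\to\infty}\Pr(|\check\beta_n-\beta|\le\delta_n)=0 .$$

## 5 Examples

### 5.1 Example 1

Take i.i.d. data with $b'(\theta)=\theta$, $d_1=d_2=1$, $m_1=0$ and $T=X+Z$. Let $X$ be uniform and let $Z,e$ be standard normal, all independent. The assumptions of Theorem 4 in [17] hold, and that theorem assigns the slope the limiting variance $\Sigma_0^{-1}=12/13$.

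The spline estimator in [17] is here a least squares estimator whose nuisance space contains $X$. Given the predictors, it is therefore normal with mean $\beta$ and variance at least $1/\sum_iZ_i^2$. Since $n^{-1}\sum_iZ_i^2\to1$, the stated limit is impossible. Theorem 2 gives the efficient value $\Sigma^{-1}=1$.

### 5.2 Example 2

A stationary aperiodic Harris recurrent Markov chain is α-mixing, and the rate can be arbitrarily slow [4]. Hence (A5) holds whenever the observations are a function of such a chain, and no drift condition has to be verified. This includes regime-switching predictors whose regimes have aperiodic durations with only a finite mean. Such predictors can have long memory. Theorem 2 gives the same first-order inference for $\beta$ as an independent sample of the same size.

## 6 Appendix

### A.1 Preliminaries

Write $d=d_2$. A *block* $W$ is a set of consecutive indices. We write $P_W$ for the average over $W$, $P_n$ for the average over the sample, and $P$ for the expectation of one observation. Condition (A5) implies ergodicity. We use the ergodic theorem, the central limit theorem for square integrable stationary ergodic martingale differences [3], and three further facts. Below, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the Frobenius and trace norms.

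**(F1)** [9] Let $\xi,\xi'$ take values in the unit ball of a separable Hilbert space and depend on blocks at distance at least $r$. Then $|\mathrm E\langle\xi,\xi'\rangle-\langle\mathrm E\xi,\mathrm E\xi'\rangle|\le C\alpha(r)$, with an absolute constant $C$.

**(F2)** [19] Positive semidefinite matrices satisfy $\|\sqrt F-\sqrt G\|_F^2\le\|F-G\|_{\rm tr}$. Hence, if $Q$ projects on the positive eigenspaces of $F-G$,
$$\mathrm{tr}(QG)+\mathrm{tr}\{(I-Q)F\}=\tfrac12(\mathrm{tr}F+\mathrm{tr}\,G-\|F-G\|_{\rm tr})\le\mathrm{tr}(\sqrt F\sqrt G).$$

**(F3)** [16] For positive definite $\rho,\sigma$ of trace one, the relative entropy $\mathrm{KL}(\rho\|\sigma)=\mathrm{tr}\,\rho(\log\rho-\log\sigma)$ is nonnegative and does not increase under measurement. For $0\preceq E\preceq I$, the measurement $(E,I-E)$ gives
$$\mathrm{tr}(E\rho)\log\{1/\mathrm{tr}(E\sigma)\}\le\mathrm{KL}(\rho\|\sigma)+\log2 .$$

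Let $I_1,\dots,I_K$ partition $[0,1]$ into intervals of equal length, and fix $\epsilon\in(0,1)$.

**Lemma A.1.** *Assume (A4) and (A5). For a block $W$ of length $L\to\infty$,*
$$\mathrm E\sum_{j=1}^K\big|(P_W-P)\big(y\,1\{X_\alpha\in I_j\}\big)\big|\to0,$$
*uniformly over $K\le L^{1-\epsilon}$ and over measurable functions $y$ of one observation with $|y|\le1$.*

*Proof.* For a block of length $\ell$, let $D\in\mathbb R^K$ be the vector of centered sums of $y1\{X_\alpha\in I_j\}$. Then $\mathrm ED=0$, $\|D\|_1\le2\ell$ and $\mathrm E|D_j|\le2C_f\ell/K$. For $u>0$ put
$$Q_u(D)=\min_a\{\|D-a\|_1+\|a\|^2/(2u)\},\qquad q_\ell(u)=\mathrm EQ_u(D)/\ell .$$
The minimum is attained at $a=[D]_u$. If $D'$ belongs to the next block of length $\ell$, then
$$Q_u(D+D')\le Q_u(D)+Q_u(D')+\langle[D]_u,[D']_u\rangle/u .$$
Write $\mathrm E\langle[D]_u,[D']_u\rangle=\|\mathrm E[D]_u\|^2+\gamma_\ell(u)$. Since $\mathrm ED=0$,
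$$\|\mathrm E[D]_u\|^2\le|\mathrm E[D]_u|\cdot\mathrm E\|D-[D]_u\|_1\le2C_f\ell^2q_\ell(u)/K .$$
Therefore
$$q_{2\ell}(u)\le\Big(1+\frac{C_f\ell}{Ku}\Big)q_\ell(u)+\frac{|\gamma_\ell(u)|}{2\ell u}.\tag{A.1}$$

Regard $\xi(D)=([D]_u/u)_{u>0}$ as an element of $L^2((0,\infty);\mathbb R^K)$. For any $D$ and $\bar D$,
$$\|\xi(D)-\xi(\bar D)\|^2\le\sum_j\int_0^\infty\min(2u,|D_j-\bar D_j|)^2\,\frac{du}{u^2}=4\|D-\bar D\|_1 .$$
So $\|\xi(D)\|^2\le8\ell$, and deleting the last $r=\lceil\sqrt\ell\,\rceil$ observations moves $\xi(D)$ by at most $\sqrt{8r}$. After this deletion, apply (F1) to $\xi(D)$ and $\mathrm{sign}(\gamma_\ell)\,\xi(D')$. This gives
$$\int_0^\infty\frac{|\gamma_\ell(u)|}{\ell u}\,\frac{du}{u}\le C\{\alpha(r)+\sqrt{r/\ell}\,\}.$$
The right side tends to zero, so its sum over the powers of two $\ell\le L$ is $o(\log L)$. The interval $[L^{\epsilon/4},L^{\epsilon/2}]$ has $du/u$-measure $(\epsilon/4)\log L$. It therefore contains a point $u$ at which $\sum_\ell|\gamma_\ell(u)|/(\ell u)=o(1)$. At this point, $q_1(u)\le2/u=o(1)$.

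Fix $R\ge1$ and take the power of two $\ell\in(RKu,2RKu]$. Then $\ell=o(L)$. Iterating (A.1) gives $q_\ell(u)\le e^{2C_fR}o(1)$. As $\|D\|_1\le Q_u(D)+Ku$, we get $\mathrm E\|D\|_1/\ell\le1/R+o(1)$. Split $W$ into blocks of length $\ell$ and a shorter remainder, and then let $R\to\infty$. All bounds are uniform in $K$ and $y$. □

The next lemma treats two coordinates at once, although there may be far more than $L$ pairs of cells. It uses the semidefinite relaxation of the cut norm [1]. The choice of scale resembles the entropy decrement argument [21], and the last step is in the spirit of the substate theorem [13].

**Lemma A.2.** *Assume (A4) and (A5), and let $\alpha\ne\gamma$. Let $\Delta_W$ be the matrix with entries $(P_W-P)1\{X_\alpha\in I_j,X_\gamma\in I_{j'}\}$. For $W$ of length $L\to\infty$, uniformly over $K\le L^{1-\epsilon}$,*
$$\mathrm E\max_{x,y\in[-1,1]^K}|x^\top\Delta_Wy|\to0 .$$

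*Proof. Step 1: relaxation.* Let $\mathcal D$ be the set of positive semidefinite matrices of order $2K$ with all diagonal entries $1/(2K)$. Fix $\delta\in(0,1)$ and put $\eta=\delta/\log(2L)$. For a block $W$ of any length, define
$$M_W=K\begin{pmatrix}0&\Delta_W\\ \Delta_W^\top&0\end{pmatrix},\qquad G_W=\max_{\rho\in\mathcal D}\{\mathrm{tr}(M_W\rho)-\eta\,\mathrm{tr}(\rho\log\rho)\}.$$
On $\mathcal D$, $|\mathrm{tr}(M_W\rho)|$ is at most the sum of the absolute entries of $\Delta_W$, hence at most 2. The entropy term lies in $[0,\delta]$. Taking $\rho=zz^\top/(2K)$ for sign vectors $z$ gives
$$\max_{x,y}|x^\top\Delta_Wy|\le G_W\le3 .$$
The maximizer $\rho_W$ is unique. It is positive definite, because the entropy has infinite slope at a singular matrix in the direction of $I/(2K)$. The first-order condition says that $M_W-\eta\log\rho_W$ is diagonal. Hence, for all $\rho\in\mathcal D$,
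$$\mathrm{tr}(M_W\rho)-\eta\,\mathrm{tr}(\rho\log\rho)=G_W-\eta\,\mathrm{KL}(\rho\|\rho_W).\tag{A.2}$$

*Step 2: choice of scale.* Put $r=\lceil L^{1/4}\rceil$, $\ell_0=\lceil L^{1-\epsilon/2}\rceil$ and $\ell_{k+1}=2\ell_k+r$ for $0\le k<(\epsilon/4)\log_2L$. All these lengths are $o(L)$ and satisfy $K\le\ell_k^{1-\epsilon/2}$, so Lemma A.1 applies to them. Also $\sum_kr/\ell_k\to0$.

A block $W$ of length $\ell_{k+1}$ consists of blocks $W_1,W_2$ of length $\ell_k$ with a gap of length $r$ between them. Subscripts 1 and 2 refer to these blocks, and $\rho=\rho_W$. We have
$$|\mathrm{tr}(M_W\rho)-\tfrac12\mathrm{tr}\{(M_1+M_2)\rho\}|\le r/\ell_k .$$
By (A.2),
$$G_W\le\tfrac12(G_1+G_2)-\tfrac\eta2\{\mathrm{KL}(\rho\|\rho_1)+\mathrm{KL}(\rho\|\rho_2)\}+r/\ell_k .$$
Take expectations and sum over $k$. The terms $\mathrm EG$ telescope by stationarity, so for some $k$
$$\mathrm E\{\mathrm{KL}(\rho\|\rho_1)+\mathrm{KL}(\rho\|\rho_2)\}\le C/(\epsilon\delta).\tag{A.3}$$
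Fix this $k$. Steps 3 and 4 show that $\mathrm E|\mathrm{tr}(M_1\rho)|\to0$, and the same argument applies to $M_2$. It follows that $\mathrm EG_W\le\delta+o(1)$. Splitting a block of length $L$ into blocks of length $\ell_{k+1}$ and a remainder, and letting $\delta\to0$, then proves the lemma.

*Step 3: nonrandom test matrices.* Each row and column of $M_1$ corresponds to a cell of $X_\alpha$ or $X_\gamma$. Set to zero those whose cell has $P_{W_1}$-frequency above $2C_f/K$, and call the result $M$. Its absolute row sums, and hence its operator norm, are at most $\Lambda=3C_f$. On a deleted cell, $P_{W_1}+P\le3(P_{W_1}-P)$. By Lemma A.1, the sum of the absolute entries of $M_1-M$ therefore has mean $o(K)$. So it suffices to treat $\mathrm{tr}(M\rho)$.

We claim that
$$\sup_{\sigma\in\mathcal D}\mathrm E\,\mathrm{tr}(M^2\sigma)\to0 .\tag{A.4}$$
Let $z\sim N(0,2K\sigma)$ be independent of the data. Its coordinates are standard normal, and
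$$\mathrm E\,\mathrm{tr}(M^2\sigma)=\frac{\mathrm E\|Mz\|^2}{2K}\le\frac{\Lambda R\,\mathrm E\|M[z]_R\|_1}{K}+2\Lambda^2\,\mathrm E(z_1-[z_1]_R)^2 .$$
Condition on $z$ and apply Lemma A.1 with $y$ a step function of the other coordinate. This gives $\mathrm E\|M_1[z]_R\|_1=o(K)$ uniformly in $\sigma$, and hence the same for $M$. Letting $R\to\infty$ proves (A.4).

*Step 4: the random matrix $\rho$.* The matrix $F=M\rho_1M$ depends only on $W_1$, and $\|\sqrt F\|_F\le\Lambda$. For $\sigma\in\mathcal D$,
$$\mathrm{tr}(\sqrt F\sqrt\sigma)\le\|\sqrt F\sqrt\sigma\|_{\rm tr}=\|\sqrt{\rho_1}M\sqrt\sigma\|_{\rm tr}\le\{\mathrm{tr}(M^2\sigma)\}^{1/2}.$$
Take for $\sigma$ an independent copy of $\rho_2$. By (A.4) and (F1),
$$\mathrm E\,\mathrm{tr}(\sqrt F\sqrt{\rho_2})\le o(1)+C\alpha(r)\to0 .$$
By (F2), there is a random projection $Q$ such that $\mathrm{tr}(Q\rho_2)$ and $\mathrm{tr}\{M(I-Q)M\rho_1\}$ are both $o_p(1)$. Apply (F3) with $E=Q$ and with $E=M(I-Q)M/\Lambda^2$, and use (A.3). Both traces remain $o_p(1)$ when $\rho_2$ and $\rho_1$ are replaced by $\rho$. Writing $M=QM+(I-Q)M$, the Cauchy–Schwarz inequality gives
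$$|\mathrm{tr}(M\rho)|\le\Lambda\{\mathrm{tr}(Q\rho)\}^{1/2}+[\mathrm{tr}\{M(I-Q)M\rho\}]^{1/2}=o_p(1).$$
The left side is bounded, so it also tends to zero in mean. □

From now on, (A1)–(A7) are in force and $L=\lceil Nn^{\kappa/2}\rceil$. Let $\mathcal V$ be the class of continuous functions from $[0,1]$ to $[-1,1]$ with total variation at most $N\log n$. Let $U$ be a coordinate of $\mathbf U$, or $1/V-\Gamma_0(\mathbf X)$. For a block $W$ of length $L$, let $\Xi_W$ be the supremum, over $g,h\in\mathcal V$, all $\alpha$ and all $\gamma\ne\alpha$, of
$$|(P_W-P)g(X_\alpha)|,\qquad|(P_W-P)g(X_\alpha)h(X_\gamma)|,\qquad|P_WVUg(X_\alpha)| .$$

**Lemma A.3.** $\mathrm E\,\Xi_W\to0$.

*Proof.* Take $K=\lceil N\log^2n\rceil$. By (A7), $K\le L^{1-\kappa}$ for large $n$. Replace $g$ on each $I_j$ by its value at the left endpoint. The error is bounded by a step function that is at most 2 and has integral at most $1/\log n$. By (A4) and Lemma A.1, the supremum over $g$ of its $P$- and $P_W$-averages tends to zero in mean. Treat $h$ likewise. Lemmas A.1 and A.2 now handle the first two quantities.

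For the third, note that $P\,VUg(X_\alpha)=0$. Replacing $VU$ by $[VU]_R$ in $(P_W-P)VUg(X_\alpha)$ costs at most $2\mathrm E|VU|1\{|VU|>R\}$ in mean. Apply Lemma A.1 and let $R\to\infty$. □

We also use uniform integrability in the following form. For a stationary square integrable sequence $\xi_i$, any random index set $\mathcal E$ and any $M>0$,
$$P_n(\xi^21_{\mathcal E})\le M\,P_n1_{\mathcal E}+P_n(\xi^21\{\xi^2>M\}).\tag{A.5}$$

### A.2 Oracle estimators

*Proof of Theorem 1.* Reparametrize so that the regressor is $\mathbf S_i=(1,(\mathbf T_i-\mathbf c)^\top)^\top$. Move the parameter from its true value by $\mathbf h/\sqrt n$. By Taylor's formula, dominated convergence and the ergodic theorem, the criterion changes by
$$\mathbf h^\top n^{-1/2}\sum_i\mathbf S_ie_i-\tfrac12\mathbf h^\top\mathbf J\mathbf h+o_p(1),\qquad\mathbf J=\mathrm{diag}(\mathrm EV,\Sigma_0).$$
The score is $O_p(1)$, and $\mathbf J$ is positive definite by (3). A concave criterion with such an expansion has maximizer $\mathbf J^{-1}n^{-1/2}\sum_i\mathbf S_ie_i+o_p(1)$ [12, Basic Corollary]. □

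### A.3 Spline-balanced estimators

Let $\bar m$ be the additive spline that interpolates the components of $m$ at the knots, with $\beta_0$ absorbed in the first component. Let $\bar\lambda$ consist of $\beta$ and the coefficients of $\bar m$. Then $\sup|m-\bar m|\le CN^{-s}$ and $\|\bar\lambda\|^2\le CN$.

**Lemma A.4.** *Let $D_i=(\lambda_i-\bar\lambda)^\top\mathbf H_i(\lambda_i-\bar\lambda)$. For large $n$,*
$$\mathrm ED_n+\mathrm E\sum_i\iota_i(\hat\theta_i-\theta_i)^2\le CN\log^3n .$$

*Proof.* If $\iota_i=0$, then $D_i=D_{i-1}$. Otherwise put
$$y=\hat\theta_i-\theta_i,\quad r=(m-\bar m)(\mathbf X_i),\quad\xi=\{Y_i-b'(\hat\theta_i)\}/c_b,\quad l_i=\psi_i^\top\mathbf H_i^{-1}\psi_i .$$
Expanding the update gives
$$D_i-D_{i-1}=(y+r)^2+2\xi(y+r)+\xi^2l_i .$$
Here $\mathrm E(\xi|\mathcal F_i)=-ky$ for some $k\in[1,C_b/c_b]$, and $\mathrm E(\xi^2|\mathcal F_i)\le k^2y^2+C$. Also
$$(y+r)^2-2ky(y+r)\le-ky^2+kr^2 .$$
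Since $l_i\le(\log^2n+d)/\log^3n$, we have $kl_i\le1/2$ for large $n$. Thus
$$\mathrm E(D_i-D_{i-1}|\mathcal F_i)\le-y^2/2+CN^{-2s}+Cl_i .$$
Finally, $l_i=1-\det\mathbf H_{i-1}/\det\mathbf H_i$, so $\sum_il_i\le\log(\det\mathbf H_n/\det\mathbf H_0)\le CN\log n$. Sum over $i$, using $D_0\le CN\log^3n$ and $nN^{-2s}\to0$. □

Since $P_n(1-\iota)=o_p(1)$, Lemma A.4 gives $P_n(v-V)^2=o_p(1)$. As $v-V$ is bounded, truncation then gives
$$P_n(v-V)^2\xi^2=o_p(1)\tag{A.6}$$
for every stationary square integrable $\xi_i$.

Fix one run of (4). Let $U$ and $\Gamma$ be the corresponding scalar residual and projection. For the intercept run these are $1/V-\Gamma_0(\mathbf X)$ and $\Gamma_0$. In every case
$$P_n\{t-U-\Gamma(\mathbf X)\}^2=o_p(1),\tag{A.7}$$
and the left side is zero for the slopes. Define
$$g_{i\alpha}(x)=\sum_J\tau^{-1}\sinh(A_{i,\alpha J}/\tau)B_J(x),\qquad f_i=\sum_\alpha g_{i\alpha}(X_{i\alpha})=\nabla\Phi(\mathbf A_i)^\top\mathbf B_i .$$
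The first-order condition in (4) shows that
$$f_i=t_i-w_i\quad\text{whenever }\iota_i=1\text{ and }|w_i|<\log n.\tag{A.8}$$

**Lemma A.5.** *For large $n$ and every sample, $P_nw^2\le CP_nt^2$ and $\max_i|\mathbf A_i|\le2\tau\log n$. Hence every additive spline $g$ with coefficient vector $\lambda$ satisfies*
$$\Big|\sum_iv_iw_ig(\mathbf X_i)\Big|\le2\tau\log n\,\|\lambda\|_1.\tag{A.9}$$

*Proof.* Zero is feasible in (4), so optimality gives $v_iw_i(w_i-t_i+f_i)\le0$. By convexity,
$$\Phi(\mathbf A_i)-\Phi(\mathbf A_{i-1})\le v_iw_if_i\le v_iw_i(t_i-w_i).$$
The last expression is at most $v_it_i^2/4\le C\log^2n$. So $\Phi(\mathbf A_i)\le Cn\log^2n$, which gives the bound on $|\mathbf A_i|$. Summing and using $\Phi\ge0$ gives
$$P_nvw^2\le P_nvwt.\tag{A.10}$$
The bound on $P_nw^2$ follows by the Cauchy–Schwarz inequality. The sum in (A.9) equals $\lambda^\top\mathbf A_n$. □

By Lemma A.3, choose $\epsilon_n\to0$ with $\Pr(\Xi_W>\epsilon_n)\to0$. Fix $R\ge1$. Call a block $W\subset\{1,\dots,n\}$ of length $L$ *regular* if
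$$\Xi_W\le\epsilon_n,\qquad P_W(\|\mathbf T\|^2+t^2+w^2)\le R .$$
The next lemma shows that on such a block the correction $t_i-w_i$ is mostly close to one bounded additive function.

**Lemma A.6.** *There are constants $C$, not depending on $R$, and $u_0=u_0(R)$ with the following property. Fix $u\ge u_0$ and put $\zeta_i=\sum_\alpha[g_{i\alpha}(X_{i\alpha})]_u$. On every regular block,*
$$P_W\zeta^2\le CR+o(1),\qquad P_W1\{\zeta\ne t-w\}\le CR/u^2+o(1),\qquad|P_WVU\zeta|\le o(1)(1+P_WU^2).$$
*The $o(1)$ terms are nonrandom and do not depend on the block.*

*Proof.* Let $i_0$ be the index just before $W$, and put $a_{\alpha J}=A_{i_0,\alpha J}/\tau$ and $g_\alpha=g_{i_0\alpha}$. For any $u\ge1$, set
$$h_\alpha=[g_\alpha/u]_1,\qquad y_{i\alpha}=[g_{i\alpha}(X_{i\alpha})/u]_1 .$$
A linear spline truncated to $[-1,1]$ has variation at most $2(N+1)$. So it, and any fixed Lipschitz transform of it with values in $[-1,1]$, belongs to $\mathcal V$ for large $n$. Integrals and measures of subsets of $[0,1]$ below refer to Lebesgue measure.

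*Step 1: the functions change slowly.* We show that, uniformly in $u\ge1$,
$$P_W|y_\alpha-h_\alpha(X_\alpha)|=o(1).\tag{A.11}$$
Let $\Delta_J=\max_{i\in W}|A_{i,\alpha J}/\tau-a_{\alpha J}|$ and $\varepsilon=n^{-\kappa/5}$. For large $n$,
$$\sum_J\Delta_J\le C_bL\sqrt R/\tau\le\varepsilon^2N .$$
So the knot intervals with $\Delta_J>\varepsilon$ at an endpoint have total length at most $2\varepsilon$.

Let $g^\pm$ be the splines with coefficients $\tau^{-1}\sinh(a_{\alpha J}\pm\Delta_J)$, and put $h^\pm=[g^\pm/u]_1$. The functions $g_\alpha$ and $g_{i\alpha}$, $i\in W$, all lie between $g^-$ and $g^+$. Consider one of the remaining knot intervals, and let $M$ be the maximum of $|g_\alpha|$ on it. There $|g^\pm-g_\alpha|\le2\varepsilon(M+1)$, because $|\sinh(a\pm\Delta)-\sinh a|\le(e^\Delta-1)\cosh a$.

If $M\le u/\sqrt\varepsilon$, then $h^+-h^-\le8\sqrt\varepsilon$ on the interval. Otherwise $u+2\varepsilon(M+1)\le5\sqrt\varepsilon M$, so $h^+=h^-$ except where $|g_\alpha|\le5\sqrt\varepsilon M$. By linearity, this exception occupies at most a fraction $20\sqrt\varepsilon$ of the interval. Hence $\int(h^+-h^-)\le C\sqrt\varepsilon$. Regularity and (A4) give (A.11).

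*Step 2: an inequality involving only pairs.* Let $\chi(y)=\min\{1,(2d|y|-1)_+\}$. For each $i$,
$$\Big(\sum_\alpha y_{i\alpha}\Big)^2\le\frac{f_i^2}{u^2}+d\sum_{\alpha\ne\gamma}y_{i\alpha}^2\,\chi(y_{i\gamma}).$$
Indeed, if at most one $|y_{i\alpha}|$ is at least $1/d$, truncation cannot increase the modulus of the sum. If two or more are, the last term is at least $d\sum_\alpha y_{i\alpha}^2$.

By regularity, $f_i=t_i-w_i$ holds outside a fraction $R/\log^2n$ of $W$; see (A.8). On that fraction we bound the left side by $d^2$. Average over $W$, and use (A.11), regularity and (A4). We obtain a nonrandom sequence $0\le\eta_n\to0$, not depending on $u$, such that
$$c_f\int\Big\{\sum_\alpha h_\alpha(x_\alpha)\Big\}^2d\mathbf x\le2\Big(\frac R{u^2}+\eta_n\Big)+dC_f\sum_{\alpha\ne\gamma}\int h_\alpha^2\int\chi(h_\gamma).\tag{A.12}$$

*Step 3: the components cannot cancel.* Let $\delta>0$ be a sufficiently small constant depending only on $d,c_f,C_f,\kappa$. Call $u\ge1$ *admissible* if each set $\{|g_\alpha|>u/(2d)\}$ has measure at most $\delta$. We claim that, for large $n$, every admissible $u$ satisfies
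$$S:=\sum_\alpha\int h_\alpha^2\le(R/u^2+\eta_n)/\delta.\tag{A.13}$$
Suppose not, and put $\mu_\alpha=\int h_\alpha$. Admissibility gives $\int\chi(h_\gamma)\le\delta$, so (A.12) yields
$$\Big(\sum_\alpha\mu_\alpha\Big)^2+\sum_\alpha\int(h_\alpha-\mu_\alpha)^2\le C\delta S .$$
For small $\delta$, it follows that $\sum_\alpha\mu_\alpha^2\ge S/2$ and $|\sum_\alpha\mu_\alpha|\le\frac12\{S/(2d)\}^{1/2}$. This is impossible if $d=1$. If $d\ge2$, it gives indices with $\mu_\alpha\ge c\sqrt S$ and $\mu_\gamma\le-c\sqrt S$, where $c=(2d)^{-3/2}$.

By Chebyshev's inequality and admissibility, $|g_\alpha-u\mu_\alpha|\le u\mu_\alpha/10$ outside a set of measure $C\delta$. So, on all but a fraction $2C\delta$ of the knot intervals, this bound holds on at least half of the interval. By linearity, $g_\alpha\ge0.7u\mu_\alpha$ at the endpoints of these intervals. Moreover $u\mu_\alpha\ge c\sqrt{R/\delta}\ge1$. At such a knot, therefore, $\sinh a_{\alpha J}\ge\tau/2$, so that $a_{\alpha J}\ge\kappa\log n$. At every other knot, $a_{\alpha J}\ge-2\log n$ by Lemma A.5.

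For small $\delta$ we conclude that $\sum_Ja_{\alpha J}>0$. In the same way, $\sum_Ja_{\gamma J}<0$. But the B-splines sum to one, so both sums equal $\tau^{-1}\sum_{i\le i_0}v_iw_i$. This contradiction proves (A.13).

*Step 4: conclusion.* The admissible values form a half-line $[u_*,\infty)$. If $u_*>1$, then some set $\{|g_\alpha|\ge u_*/(2d)\}$ has measure at least $\delta$, so $S\ge\delta/(4d^2)$ at $u=u_*$. By (A.13), for large $n$,
$$u_*\le u_0:=\sqrt{8R}\,d/\delta .$$
Thus (A.13) holds for every $u\ge u_0$. With (A.11) and regularity, it gives $P_W\sum_\alpha y_\alpha^2\le CR/u^2+o(1)$.

Now $\zeta_i=u\sum_\alpha y_{i\alpha}$, and $\zeta_i=f_i$ unless some $|y_{i\alpha}|=1$. This proves the first two assertions. For the third, $|P_WVUh_\alpha(X_\alpha)|\le\epsilon_n$. By (A.11) and the Cauchy–Schwarz inequality, replacing $h_\alpha(X_\alpha)$ by $y_\alpha$ costs $o(1)(P_WU^2)^{1/2}$. □

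**Lemma A.7.** $P_n(w-U)^2=o_p(1)$.

*Proof.* By Lemma A.5, $P_nw^2=O_p(1)$. Using (A.10), and then (A.6) and (A.7),
$$\begin{aligned}P_nv(w-U)^2&\le P_nvw(t-U)+P_nvU(U-w)\\&=P_nvw\Gamma-P_nVU\Gamma+P_nVU(t-w)+o_p(1).\end{aligned}\tag{A.14}$$
The second term is $o_p(1)$ by the ergodic theorem. For the first, approximate $\Gamma$ in $L^2$ by a continuous additive function, and that function uniformly by its spline interpolant. By (A.9), the interpolant contributes $O(N\tau\log n/n)=o(1)$. The approximation errors are handled by the Cauchy–Schwarz inequality. So the first term is $o_p(1)$ as well.

For the third term, split the sample into blocks of length $L$ and a remainder. Let $\mathcal E_1$ be the set of indices outside regular blocks. Let $\mathcal E_2$ be the set of indices in regular blocks with $\zeta_i\ne t_i-w_i$. By Markov's inequality and Lemma A.6,
$$P_n1_{\mathcal E_1}\le O_p(1)/R+o_p(1),\qquad P_n1_{\mathcal E_2}\le CR/u^2+o(1).$$
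Lemma A.6 and the Cauchy–Schwarz inequality also give
$$|P_nVU(t-w)|\le O_p(1)\{P_nU^21_{\mathcal E_1}\}^{1/2}+C\sqrt R\,\{P_nU^21_{\mathcal E_2}\}^{1/2}+o_p(1).$$
The $O_p(1)$ terms do not depend on $R$ or $u$. Apply (A.5), and let $n\to\infty$, then $u\to\infty$, then $R\to\infty$. The third term is $o_p(1)$.

Hence $P_nv(w-U)^2=o_p(1)$. If $\iota_i=1$, then $v_i\ge c_b$. The other indices contribute $P_n(1-\iota)U^2=o_p(1)$. □

*Proof of Theorem 2.* By Lemma A.7, (A.6) and the ergodic theorem,
$$\hat\Sigma:=P_nv\mathbf w\mathbf T^\top\xrightarrow{p}\mathrm E\,V\mathbf U\mathbf T^\top=\Sigma .$$
Taylor's formula gives $v_i(Y_i^*-\theta_i)=\iota_i(e_i+q_i)$ with $|q_i|\le C(\hat\theta_i-\theta_i)^2$. Since $\mathbf w_i=0$ when $\iota_i=0$,
$$\mathbf Z_i(\beta)-\mathbf U_ie_i=(\mathbf w_i-\mathbf U_i)e_i+\mathbf w_iq_i+v_i\mathbf w_i(m-\hat m)(\mathbf X_i).\tag{A.15}$$
We show that each of the three terms has sum $o_p(\sqrt n)$ and sum of squared norms $o_p(n)$.

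In the first term, $\mathbf w_i-\mathbf U_i$ is $\mathcal F_i$-measurable. Fix $\varepsilon>0$ and multiply it by the $\mathcal F_i$-measurable indicator of $\{\sum_{j\le i}\|\mathbf w_j-\mathbf U_j\|^2\le\varepsilon n\}$. By Lemma A.7, this changes nothing with probability tending to one. By (A3), the squared norm of the modified sum and the modified sum of squares both have mean at most $C_e\varepsilon n$. Both claims follow, as $\varepsilon$ is arbitrary.

For the second term, $|\mathbf w_i|\le\log n$ and Lemma A.4 give
$$\sum_i\|\mathbf w_iq_i\|=O_p(N\log^4n)=o_p(\sqrt n),$$
which implies both claims.

For the third term, Lemma A.4 gives $\|\lambda_n-\bar\lambda\|^2\le D_n/\log^3n=O_p(N)$, so $\|\lambda_n-\bar\lambda\|_1=O_p(N)$. By (A.9) and (A7),
$$\sum_iv_i\mathbf w_i(\bar m-\hat m)(\mathbf X_i)=O_p(N\tau\log n)=o_p(\sqrt n).$$
The sum involving $m-\bar m$ is $O_p(nN^{-s})=o_p(\sqrt n)$. For the squares, let $\beta^\circ$ be the slope part of $\lambda_n$. Then
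$$\hat\Sigma(\beta^\circ-\beta)=P_nv\mathbf w\,\psi^\top(\lambda_n-\bar\lambda)-P_nv\mathbf w(\hat m-\bar m).$$
Since $\sum_i\{\psi_i^\top(\lambda_n-\bar\lambda)\}^2\le D_n$, we get $n\|\beta^\circ-\beta\|^2=O_p(N\log^3n)$. Consequently $\sum_i\iota_i(\hat m-m)^2(\mathbf X_i)=O_p(N\log^3n)$. The sum of squares of the third term is thus $O_p(N\log^5n)=o_p(n)$.

Writing $\mathbf Z_i=\mathbf Z_i(\beta)$, we have shown that
$$\sqrt n\,P_n\mathbf Z=n^{-1/2}\sum_i\mathbf U_ie_i+o_p(1)\xrightarrow{\mathcal L}N(0,\Omega),\qquad \mathbf S_n:=P_n\mathbf Z\mathbf Z^\top\xrightarrow{p}\Omega .$$
Also $Z^*:=\max_i\|\mathbf Z_i\|=o_p(\sqrt n)$, because $\mathrm E\|\mathbf Ue\|^2<\infty$. Part (i) follows from $\hat\beta-\beta=\hat\Sigma^{-1}P_n\mathbf Z$.

For (ii), suppose that a unit vector $\mathbf a$ has $\mathbf a^\top\mathbf Z_i\ge0$ for all $i$. Then $\mathbf a^\top\mathbf S_n\mathbf a\le Z^*\|P_n\mathbf Z\|=o_p(1)$. Hence, with probability tending to one, zero is interior to the convex hull of the $\mathbf Z_i$. The rest is the algebra of [18, Section 11.2], which does not use independence. The multiplier $\nu$ solving $P_n\{\mathbf Z/(1+\nu^\top\mathbf Z)\}=0$ satisfies
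$$\|\nu\|\{\lambda_{\min}(\mathbf S_n)-Z^*\|P_n\mathbf Z\|\}\le\|P_n\mathbf Z\| .$$
So $\max_i|\nu^\top\mathbf Z_i|=o_p(1)$ and $\nu=\mathbf S_n^{-1}P_n\mathbf Z+o_p(n^{-1/2})$. Therefore
$$-2\log\hat R(\beta)=2\sum_i\log(1+\nu^\top\mathbf Z_i)=n(P_n\mathbf Z)^\top\mathbf S_n^{-1}P_n\mathbf Z+o_p(1)\xrightarrow{\mathcal L}\chi^2_{d_1}.\qquad\square$$

*Proof of Corollary 1.* Subtract the expansions in Theorems 1 and 2, and apply the martingale central limit theorem. Since $\mathrm E\,V\mathbf U(\mathbf T-\mathbf c)^\top=\Sigma$, the covariance under (2) is $a(\phi)(\Sigma^{-1}-\Sigma_0^{-1})$. By (3), it vanishes exactly when $\Gamma$ is constant. □

*Proof of Theorem 3.* With probability tending to one, all $\iota_i$ equal 1. Then $1-v_iw_{i0}=v_i\omega_i$, where $\omega_i=t_i-w_{i0}$, and
$$\hat\beta_0-P_nm=-P_nvw_0m+P_n\omega(e+q)-(\hat\beta-\beta)^\top P_nv\omega\mathbf T .$$
The first term is $o_p(n^{-1/2})$, by (A.9) applied to $\bar m$ and by (A7). Lemma A.7 and (A.7) give $P_n(\omega-\Gamma_0)^2=o_p(1)$. The arguments for the first two terms of (A.15) then yield $P_n\omega(e+q)=P_n\Gamma_0e+o_p(n^{-1/2})$. Finally,
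$$P_nv\omega\mathbf T\xrightarrow{p}\mathrm E\,V\Gamma_0\mathbf T=\mathrm E\,V\Gamma_0\Gamma=\mathrm E\,\Gamma(\mathbf X),$$
where $\Gamma$ is again the projection of $\mathbf T$. Insert Theorem 2(i). □

### A.4 Ergodic predictors

*Proof of Theorem 4.* Put $\mu_k=2^{-k^2}$. Choose integers $2\le k_n\uparrow\infty$ so slowly that $\delta_n/\mu_{k_n}\to0$. Choose $p_j\in(0,1/2)$ such that $np_j\le2^{-j}$ whenever $k_n\le j$. For each $j$, this involves only finitely many $n$.

For $j\ge1$, let $(\xi_{ij})_{i\in\mathbb Z}$ be independent stationary Markov chains on $\{-1,1\}$ that switch with probability $p_j$. Let the $T_i$ be i.i.d. symmetric signs, independent of the chains, and set
$$X_i=\tfrac12\Big(1+T_i\sum_{j\ge1}2^{-j}\xi_{ij}\Big).$$
The marginal law of $(T_i,X_i)$ is as stated. Each chain is mixing in the sense of ergodic theory, and this property passes to countable products and to factors. So the observed process is ergodic.

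Let $\beta,z_2,z_3,\dots$ be independent and uniform on $[-1,1]$, independent of everything else. Put
$$m(x)=\sum_{k\ge2}\mu_kz_k\sin(2^k\pi x),$$
which is infinitely differentiable. Let $S_{ik}=\sum_{j\ge k}2^{k-1-j}\xi_{ij}$, which is uniform on $[-1,1]$. For $k\ge2$, the sum $\sum_{j<k}2^{k-1-j}\xi_{ij}$ is an odd integer. Hence
$$\sin(2^k\pi X_i)=-T_i\sin(\pi S_{ik}).$$

Take $k=k_n$. With probability at least $1-2^{1-k}$, none of the chains with $j\ge k$ switches during the sample. On this event, condition on everything except $(\beta,z_k)$. The data then depend on this pair only through $\beta-az_k$, where $a=\mu_k\sin(\pi S_{1k})$. The pair $(\beta,\beta-az_k)$ has density at most $1/(4|a|)$, and its second coordinate lies in $[-2,2]$. So the conditional probability that $|\check\beta_n-\beta|\le\delta_n$ is at most $2\delta_n/|a|$.

Averaging over the parameters, with $S$ uniform on $[-1,1]$, gives
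$$\mathrm E\,{\Pr}_{\beta,m}(|\check\beta_n-\beta|\le\delta_n)\le2^{1-k_n}+\mathrm E\min\Big\{1,\frac{2\delta_n}{\mu_{k_n}|\sin\pi S|}\Big\}\to0 .$$
By Fatou's lemma, the conclusion holds for almost every $(\beta,m)$. □
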